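# Equilibrium Routing of Electric Vehicles Is PLS-Complete on Parallel Roads with at Most Two Stations Each

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the routing game of Etesami, Saad, Mandayam and Poor, each electric vehicle (EV) chooses a route, a station on that route, and an amount of energy to buy or sell. The game always has a pure Nash equilibrium, which has been proposed as a computationally cheaper substitute for central scheduling. In this paper, it is shown that finding such an equilibrium, to an additive accuracy given in binary, is PLS-complete. This holds with affine latencies, the same quadratic pricing function at every station, and parallel roads between one origin and one destination, each carrying at most two stations. The hard instances use many different batteries and an exponentially small accuracy. For a fixed number of battery types, parallel roads admit a polynomial-time algorithm. On general acyclic networks the problem is PLS-complete even for identical EVs, and best responses can take exponentially many steps in every order.

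## 1 Introduction

An EV can take energy from the grid or return it, so a fleet of EVs can help to balance the load across charging stations. Etesami, Saad, Mandayam and Poor [1] model this as a game that combines road congestion, station queues and marginal energy prices. They prove that a pure Nash equilibrium (NE) exists. For affine latencies and quadratic pricing they also bound the price of anarchy. In their Remark 3 they argue that selfish optimization is therefore a much more efficient alternative to the mixed-integer program of a central planner.

That argument needs the equilibrium to be reachable. A single best response is easy to compute on an acyclic network, but the existence proof gives no polynomial bound on the number of updates. It is natural to expect such a bound when all EVs share an origin and a destination, as in the simulations of [1], and especially when the roads are parallel. We show that even there the existence theorem has no polynomial-time version, unless every problem in the local search class PLS [2] can be solved in polynomial time.

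**Related Work:** Finding a pure NE of a network congestion game is PLS-complete when players have different origins and destinations [4], even with affine latencies [5]. The EV game inherits that hardness. With a common origin and destination, however, an NE of a congestion game is found by a minimum-cost flow [4]. On parallel links, best responses of unweighted players converge in polynomially many steps [5], and weighted players can be placed greedily [6].

The closest hardness result is that of Fotakis et al. [7], for weighted players with linear latencies on single-commodity series-parallel networks. There a player meets the others on many edges of a long path. Yang, Jia and Rinard [8] obtain hardness for identical players by bounding the number of edges on a path. For EV charging without routing, affine prices give a unique NE that solves an auxiliary minimization problem [9]. The NP-hardness result of [10] concerns a planner's placement and pricing problem. We know of no earlier hardness result for the game of [1] with a common origin and destination.

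**Contributions and Organization:** Assume affine latencies, the pricing function $x^2$, one origin and one destination, and an additive accuracy given in binary. We determine the complexity of finding an equilibrium in the following four cases.

| | Parallel roads | Acyclic networks |
|---|---|---|
| Fixed number of battery types | Polynomial (Theorem 3) | PLS-complete, even for one type (Theorem 2) |
| Arbitrary batteries | PLS-complete, even with at most two stations per road (Theorem 1) | PLS-complete |

The main result is Theorem 1. In its instances, every action uses just one road and one station, and every EV may use every station. The proof exploits two-way charging: an EV has one size as a buyer and an unrelated size as a seller. It can therefore link any buying station to any selling station, and we build a computing device from such links.

Several ingredients come from earlier work. Two registers that take turns improving each other are used in [11, 3, 7]. Steering players to different parts of a network by their sizes appears in [7]. Our reversible cells resemble the vertices of constraint logic [12], and Theorem 2 adapts the triangular grid of [5].

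Section 2 gives the model. Section 3 embeds a class of binary optimization problems into parallel roads, and Section 4 proves that this class is hard. Section 5 treats identical EVs, and Section 6 concludes. Two algorithmic proofs are in the Appendix.

## 2 System Model and Problem Formulation

There are $n$ EVs travelling from $s$ to $t$ in a directed acyclic network. Each road $e$ has an affine latency $c_e$ with nonnegative coefficients. There are $m$ stations located on the roads. Station $j$ has a service rate $\sigma_j>0$ and a ground load $g_j\in\mathbb R$. The network consists of *parallel roads* if every road goes directly from $s$ to $t$.

The *battery type* of EV $i$ is the triple $0<\underline b_i\le b_i\le\bar b_i$ of its minimum, current and maximum charge. Its action is a path $P_i$, a station $q_i$ on that path, and a load $l_i\in[\underline b_i-b_i,\bar b_i-b_i]$. Let $n_e$ be the number of EVs on road $e$, let $\mathcal Q_j$ be the set of EVs at station $j$, and let $L_j=\sum_{k\in\mathcal Q_j}l_k$. With quadratic pricing, the cost defined in [1] is

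$$C_i=\sum_{e\in P_i}c_e(n_e)+\frac{|\mathcal Q_{q_i}|}{\sigma_{q_i}}+\ln\frac{\bar b_i}{b_i+l_i}+(L_{q_i}-g_{q_i})^2-(L_{q_i}-l_i-g_{q_i})^2. \tag{1}$$

By the proof of [1, Theorem 1], a unilateral deviation changes the deviator's cost by exactly as much as it changes the potential

$$\Phi=\sum_e\sum_{x=1}^{n_e}c_e(x)+\sum_j\Big[\frac{|\mathcal Q_j|(|\mathcal Q_j|+1)}{2\sigma_j}+(L_j-g_j)^2\Big]+\sum_i\ln\frac{\bar b_i}{b_i+l_i}. \tag{2}$$

Equilibrium loads may be irrational, so the computational problem needs an accuracy parameter.

**Definition 1.** A profile is an *$\varepsilon$-NE* if no EV can lower its cost by more than $\varepsilon$. The problem EV-NASH asks for an $\varepsilon$-NE, given a game with rational data and a rational $\varepsilon>0$, all written in binary.

**Lemma 1.** *EV-NASH belongs to PLS.*

*Proof.* See Appendix A.1. ∎

Our reductions start from LOCAL MAX-CUT. Given a graph with positive integer edge weights, this problem asks for a cut whose weight cannot be increased by moving one vertex. It is PLS-complete [3].

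## 3 Binary Choices on Parallel Roads

We first describe a class of quadratic functions of binary variables that parallel roads can express.

**Definition 2.** A *trading system* consists of players, *buying blocks* and *selling blocks*. Every player lies in exactly one block of each kind. A block $e$ has one or more *members* and at most one further player, its *guest*. It has coefficients $\alpha_e,\rho_e\ge0$ and a load $\ell_{ie}>0$ for each member $i$. Two of its players have the *coupling*

$$J^e_{ik}=\begin{cases}\rho_e+\alpha_e+\ell_{ie}\ell_{ke}&\text{if both are members,}\\ \rho_e&\text{if one is the guest.}\end{cases}$$

We require that:

- **(S1)** No player is a guest in both of its blocks.
- **(S2)** The intervals $[\min_i\ell_{ie},\max_i\ell_{ie}]$ of blocks of the same kind are pairwise disjoint.

An *objective* of the system is any function on $\{0,1\}^n$ of the form

$$H(x)=\sum_e\sum_{\{i,k\}\subseteq e}J^e_{ik}x_ix_k+\text{an arbitrary affine function of }x. \tag{3}$$

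A vector $x$ is *stable* if no change of one coordinate lowers $H$ by more than $1$.

**Lemma 2.** *Given a trading system and an objective with rational data, one can construct in polynomial time an $\varepsilon>0$ and an EV game on parallel roads, with at most two stations per road, such that the following holds. In every $\varepsilon$-NE, the vector with $x_i=1$ if $l_i<0$, and $x_i=0$ otherwise, is stable.*

*Proof.* We use a small parameter $\eta>0$. Costs of order $\eta$ will confine each EV to two actions, and costs of order $\eta^2$ will reproduce $H$.

**Step 1: Stations.** Create one road for each block. It carries a *main* station for the members and, if there is a guest, a *side* station for the guest. Give the guests distinct loads larger than all member loads. Player $i$ now has a buying station $j_i^+$ with load $u_i$ and a selling station $j_i^-$ with load $d_i$.

Let $I_j$ be the interval spanned by the numbers $u_i$ with $j_i^+=j$, or by the numbers $-d_i$ with $j_i^-=j$. These intervals are disjoint by (S2). Number the stations so that $I_1<\dots<I_m$, and let $\xi_j$ be the midpoint of the gap between $I_j$ and $I_{j+1}$. Define

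$$\pi_j=2-\frac jm,\qquad \beta_1=\sum_j|\xi_j|,\qquad \beta_{j+1}=\beta_j+\frac{\xi_j}m,\qquad E_j(\lambda)=\beta_j+\pi_j\lambda .$$

Then $\beta_j\ge0$ and $E_{j+1}(\lambda)-E_j(\lambda)=(\xi_j-\lambda)/m$. Let $\gamma$ be the length of the smallest gap divided by $2m$. Summing these differences gives

$$E_{j'}(\lambda)\ge E_j(\lambda)+\gamma\qquad\text{for }\lambda\in I_j,\ j'\ne j. \tag{4}$$

If $j$ and $j'$ are the main and side stations of one road, then $I_{j'}$ lies on the same side of $0$ as $I_j$ and farther from it. Hence $\beta_{j'}>\beta_j$.

Define $\nu_i$ and $\theta_i$ by

$$\theta_i=E_{j_i^+}(u_i)-\nu_iu_i=E_{j_i^-}(-d_i)+\nu_id_i .$$

By (4), $\nu_i$ is the slope of a chord of $\min_jE_j$, so $\nu_i\in[1,2]$. Put $\Delta_i(j,\lambda)=E_j(\lambda)-\nu_i\lambda-\theta_i$. This function is affine in $\lambda$. It vanishes at $(j_i^+,u_i)$ and $(j_i^-,-d_i)$, and it is at least $\gamma$ at every other pair with $\lambda\in\{u_i,-d_i\}$. In particular, it is nonnegative for $\lambda\in[-d_i,u_i]$.

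**Step 2: The game.** Set $g_j=-\pi_j/2$ at every station. For a road $e$ with main station $j$ and side station $j'$, if any, set

$$c_e(x)=2\eta^2\rho_ex+\eta\beta_j+2,\qquad \frac1{\sigma_j}=2\eta^2\alpha_e+\eta^3,\qquad \frac1{\sigma_{j'}}=\eta(\beta_{j'}-\beta_j).$$

EV $i$ has

$$b_i=\frac1{\nu_i+\eta\kappa_i},\qquad \bar b_i=b_i+\eta u_i,\qquad \underline b_i=b_i-\eta d_i,$$

where $\kappa_i$ is chosen below and does not depend on $\eta$. For small $\eta$ we have $\underline b_i>0$. Finally, let $\varepsilon=\eta^3$.

Write $l_k=\eta\lambda_k$, and suppose that EV $i$ uses station $j$ on road $e$. Expanding the logarithm in (1) gives

$$C_i=C_i^0+\eta\,\Delta_i(j,\lambda_i)+Z_i+\eta^2\Psi_i+O(\eta^3), \tag{5}$$

where $C_i^0=2+\ln(\bar b_i/b_i)$ does not depend on the profile, and

$$\Psi_i=2\rho_en_e+2\alpha_j|\mathcal Q_j|+2\lambda_i\!\!\sum_{k\in\mathcal Q_j\setminus\{i\}}\!\!\lambda_k+\Big(1+\frac{\nu_i^2}2\Big)\lambda_i^2-\kappa_i\lambda_i .$$

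At a main station, $\alpha_j=\alpha_e$ and $Z_i=0$. At a side station, $\alpha_j=0$ and $Z_i=(|\mathcal Q_j|-1)/\sigma_j\ge0$.

Call $(j_i^+,u_i)$ and $(j_i^-,-d_i)$ the *home actions* of $i$, and encode them by $x_i=0$ and $x_i=1$. Let $e^+$ and $e^-$ be the buying and selling blocks of $i$. When all EVs use home actions,

$$\Psi_i(x)=\begin{cases}2\sum_{k\in e^-\setminus\{i\}}J^{e^-}_{ik}x_k+\kappa_id_i+c_i^-&\text{if }x_i=1,\\[2pt] 2\sum_{k\in e^+\setminus\{i\}}J^{e^+}_{ik}(1-x_k)-\kappa_iu_i+c_i^+&\text{if }x_i=0,\end{cases}$$

with rational constants $c_i^\pm$ independent of $x$, $\kappa_i$ and $\eta$. Consequently the two sides of

$$\Psi_i(1,x_{-i})-\Psi_i(0,x_{-i})=2\big[H(1,x_{-i})-H(0,x_{-i})\big] \tag{6}$$

have the same coefficient on every $x_k$. The constant term on the left contains $\kappa_i(u_i+d_i)$. We choose $\kappa_i$ so that (6) holds identically.

**Step 3: Equilibria.** Consider an $\varepsilon$-NE. By (S1), one home action of EV $i$ uses a main station, so it costs $C_i^0+O(\eta^2)$ whatever the others do. By (5), $\Delta_i(q_i,\lambda_i)=O(\eta)$. For small $\eta$, Step 1 then shows that $q_i\in\{j_i^+,j_i^-\}$ and that $\lambda_i$ is within $O(\eta)$ of the corresponding home value. The signs of the loads therefore identify a vector $x$ of home actions.

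Only its own guest can now occupy a side station. Thus $Z_i=0$, both in the current profile and after $i$ switches to its other home action. Let $x'$ be $x$ with coordinate $i$ changed. Since $\Delta_i\ge0$, the current cost of $i$ is at least $C_i^0+\eta^2\Psi_i(x)-O(\eta^3)$. After the switch it is $C_i^0+\eta^2\Psi_i(x')+O(\eta^3)$. By (6) and the equilibrium condition,

$$2\eta^2\big(H(x)-H(x')\big)\le O(\eta^3).$$

So $x$ is stable when $\eta$ is small.

All numbers other than $\eta$ used to define the game are rationals of polynomial bit length. Hence every implied constant above is at most $2^{\mathrm{poly}}$ in the input size, and $\eta=2^{-\mathrm{poly}}$ suffices. ∎

**Remark 1.** In this game every EV pays at least $2-O(\eta)\ge1$ in every profile. It therefore meets all hypotheses of the price of anarchy bound in [1, Theorem 2].

## 4 Hardness of Equilibria on Parallel Roads

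**Theorem 1.** *EV-NASH is PLS-complete on parallel roads with at most two stations per road.*

The difficulty is that a player belongs to only two blocks, whereas a vertex of a graph has many neighbors. A decision must be spread over a chain of players who move one at a time. The chain must resist inconsistent states, yet be rewritable at almost no cost. We achieve both with three players of loads $1,3,2$. Their couplings give the function

$$F(y,z,p)=3y(1-z)+6z(1-p)-2y(1-p),$$

which vanishes on $\{0,1\}^3$ exactly when $y\le z\le p$. A weakly coupled guest can then move the three players along this flat set.

*Proof.* By Lemmas 1 and 2, it suffices to turn an instance of LOCAL MAX-CUT into a trading system whose stable vectors yield locally optimal cuts. We may assume that the graph has an edge.

**Step 1: Items.** An *item* $v$ is an edge of the graph together with an orientation. Its weight $w_v$ is the weight of that edge. Let $W=\sum_vw_v$. Two items *conflict* if the tail of one is the head of the other.

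For a set $A$ of items, let $S(A)$ be the set of their tails. If $A$ is conflict-free, the cut $S(A)$ has weight at least $w(A)$. Obtain $S'$ from $S(A)$ by moving the first vertex whose move increases the cut, and let $S'=S(A)$ if there is none. Let $T(A)$ be the set of items leaving $S'$. It is conflict-free, and its weight is that of the cut $S'$. Therefore

$$A\text{ conflict-free and }w(T(A))\le w(A)\quad\Longrightarrow\quad S(A)\text{ is locally optimal.} \tag{7}$$

A Boolean circuit for $T$ can be constructed in polynomial time.

**Step 2: Registers.** There is a binary *selector* $\phi$ and there are two *registers*, numbered $0$ and $1$. Register $\phi$ is *active* and the other is *idle*.

Each register has a *chain* of cells for every item $v$. The chain consists of a first cell, followed by one cell for each item that conflicts with $v$. Number the cells of both registers $1,\dots,G$, consecutively along each chain. Cell $k$ has three *cell variables* $y_k,z_k,p_k$ and two guests $\delta_k,\delta_k'$. Let $y_k^+$ denote $y_{k+1}$, or the constant $1$ if $k$ is last in its chain. Let $A_c$ be the set of items whose first cell in register $c$ has $y=1$.

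Step 3 introduces $N$ logic blocks, where $N$ is polynomial and does not depend on the following scales:

$$K=1000G,\qquad s_t=K^{N+1-t},\qquad U_t=s_t^2\quad(1\le t\le N),\qquad R=KU_1,\qquad M=10RW .$$

We define $H$ as a sum of one term per block. A block is *plain* if all pairs of its members have the same coupling. We choose the loads and the coefficient $\alpha$ of plain blocks in Step 4. All other unspecified coefficients $\alpha,\rho$ are zero.

- *Cell block $k$ (selling).* The members $y_k,z_k,p_k$ have loads $M^k,3M^k,2M^k$. The guest is $\delta_k$, and $\rho=16k-8$. Omitting the index $k$ on variables, the term is
$$M^{2k}F(y,z,p)+\rho\big[y(1-z)+z(1-p)-y(1-p)\big]-\rho\big(\delta-\tfrac12\big)(y-z+p).$$

- *Link block $k$ (buying, plain).* The members are $z_k$ and, unless it is constant, $y_k^+$. The guest is $\delta_k'$, and $\rho=16k$. The term is
$$M^{2k+1}z_k(1-y_k^+)-16k\big(\delta_k'-\tfrac12\big)(z_k-y_k^+).$$

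- *Conflict block (buying, plain).* In each register, two conflicting items have two cells $k,k'$ devoted to their conflict. The members are $p_k,p_{k'}$, and the term is $M^{2G+1}p_kp_{k'}$.

- *Hub (buying).* The members are $\phi$, with load $2RW$, and the variable $y$ of every first cell, with load $w_v/(2W)$ for item $v$. The term is
$$-R\big[\phi\,w(A_1)+(1-\phi)\,w(A_0)\big]+\sum\ell_i\ell_{i'}x_ix_{i'},$$
where the sum runs over pairs of members other than $\phi$. Their loads add up to $1$, so this sum lies in $[0,1]$.

The coordinates $x$ of Definition 2 are related to these variables as follows. The coordinate of the selector is $\phi$. In register $0$, the players $y,z,p,\delta,\delta'$ have coordinates

$$y,\qquad 1-z,\qquad p,\qquad 1-\delta,\qquad \delta'. \tag{8}$$

In register $1$ they have the complementary coordinates.

**Step 3: Logic.** The *logic blocks* are selling blocks numbered $t=1,\dots,N$. They are of two types.

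- A *gate* has one or two *inputs* of load $4s_t$, a *helper* of load $11s_t$, and one or two *outputs* of load $s_t$. Its term is
$$\sum_{\{i,i'\}}\ell_i\ell_{i'}x_ix_{i'}-33U_t\,x_{\rm helper}-10U_t\sum_{\text{outputs }o}x_o .$$

- There is one *reader* for each chain. It has an input $h$, a player $r$ and an output $o$, with loads $20s_t,2s_t,s_t$. Its term is $U_t(40hr+20ho+2ro-o)$. The buying block of $r$ is plain and is shared with the variable $p$ of the chain's first cell. That block has the term $10U_t\,r(2p-1)$. The coordinates are $h,r,o$ in register $0$ and their complements in register $1$.

A *wire* is a plain buying block with two members: an output $o$ of some logic block $t$, and a *receiver* $i$. Its term is $(U_t/K)(x_o+x_i-1)^2$. The receiver is an input of a later logic block or a guest $\delta_k$.

Block $1$ is a gate whose only input is $\phi$. Every other input, and every $\delta_k$, is the receiver of one wire. Every $\delta_k'$ is itself an output of a gate. Helpers and unused outputs get buying blocks of their own, with zero term.

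Step 5 will show that a gate followed by a wire computes the NOR of the input coordinates, with fan-out up to two. Such gates can implement any circuit with polynomial overhead. One-input gates provide further fan-out and any complement required by our choice of coordinates. We wire the blocks to compute the following values, in this order.

1. The readers of the active register get $h=0$. Those of the idle register get $h=1$.
2. Let $B$ be the set of items whose reader in the active register has $o=1$. All guests $\delta_k,\delta_k'$ of a chain get the same *target* $\tau$. The target is $1$ if the chain is idle and its item lies in $T(B)$, and $0$ otherwise.

**Step 4: This is a trading system.** Every player lies in one block of each kind, and (S1) holds.

Substituting (8) into the cell term gives the member couplings $3M^{2k}+\rho$, $6M^{2k}+\rho$ and $2M^{2k}+\rho$, and the guest coupling $\rho$. The link term gives the member coupling $M^{2k+1}$ and the guest coupling $16k$. Conflict blocks, logic blocks, wires and the buying blocks of readers have the required form directly. Complementing all coordinates of a block changes its term only by an affine function, which covers register $1$. In the hub, the coupling of $\phi$ with a member for item $v$ is $Rw_v$ in either register. This is the product of their loads.

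Give each plain block, including those with a single member, its own common load $\mu_e<1/(2W)$. If it has two members, with coupling $J$, then $J\ge\rho_e+1$ and we set $\alpha_e=J-\rho_e-\mu_e^2>0$. The hub is the only other buying block. The load intervals of the selling blocks lie in the disjoint intervals $[s_t,20s_t]$ and $[M^k,3M^k]$. Thus (S2) holds and $H$ has the form (3). All numbers have polynomial bit length.

From now on, fix a stable vector.

**Step 5: The logic is correct.** Flipping either end of a wire from block $t$ changes the wire's term by exactly $U_t/K$. Flipping an input of block $t'$ changes the term of that block by at most $68U_{t'}$. Flipping $\delta_k$ changes its cell term by at most $32G$. Now $U_t/K\ge KU_{t'}$ for $t'>t$, and $U_t/K\ge1000G$. By stability, the two ends of every wire have complementary coordinates.

Consider a gate in which $a$ inputs and $a'$ outputs have coordinate $1$. Raising the helper from $0$ to $1$ changes $H$ by $11U_t(4a+a'-3)$. Since $a'\le2$, the helper is $1$ exactly when $a=0$.

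Raising an output changes the gate's term by at least $U_t$ if the helper is $1$. If the helper is $0$, it changes that term by at most $(8+1-10)U_t=-U_t$. The output's buying block contributes at most $\max(U_t/K,16G)\le U_t/2$ in absolute value. So each output is the OR of the inputs, and its receiver is their NOR.

In a reader, raising $r$ changes $H$ by $U_t(40h+2o+20p-10)$. Hence

$$r=1\quad\Longleftrightarrow\quad h=p=0. \tag{9}$$

Raising $o$ changes the reader's term by $U_t(20h+2r-1)$, which outweighs the wire. So $o=1$ exactly when $h=r=0$. It follows that the values listed in Step 3 are computed correctly, and that $o=p$ in every active reader.

**Step 6: Both registers are feasible.** Call the cell variables *feasible* if

$$y_k\le z_k\le p_k,\qquad z_k\le y_k^+,\qquad p_kp_{k'}=0\ \text{ in every conflict block.} \tag{10}$$

Call the summands of $H$ that carry a power of $M$ *large*. Flipping one cell variable changes all other summands by at most $48G+RW+1+10U_1\le M/5$ in total. Each violation of (10) allows a flip that lowers the sum of the large summands by at least $M$:

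- If $p_k=p_{k'}=1$ in a conflict block, lowering $p_k$ gains $M^{2G+1}$ and loses at most $6M^{2k}$.
- If $z_k>y_k^+$, lowering $z_k$ gains $M^{2k+1}$ and loses at most $3M^{2k}$.
- If $z_k>p_k$, lowering $z_k$ gains $6M^{2k}$ and loses at most $3M^{2k}$.
- If $y_k>z_k$, lowering $y_k$ gains at least $M^{2k}$ in its cell and loses at most $M^{2k-1}$ in the preceding link.

So (10) holds. If the first $y$ of a chain is $1$, then all cell variables of that chain are $1$. Hence $A_0$ and $A_1$ are conflict-free.

**Step 7: The idle register holds $T(A_\phi)$.** On feasible states, the cell, link and conflict terms reduce to the summands containing guests. For a chain with target $\tau$, these add up to

$$-\big(\tau-\tfrac12\big)\sum_k\Big[(16k-8)(y_k-z_k+p_k)+16k(z_k-y_k^+)\Big].$$

Every cell variable of the chain has coefficient at least $8$ in this sum. Therefore a flip that moves a cell variable to $\tau$ and preserves feasibility lowers these terms by at least $4$.

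In the idle register, $r=0$ by (9), so the buying blocks of the readers contribute nothing. A flip of an idle cell variable changes the hub term by at most $1$. By stability, no idle cell variable can be moved to its target while preserving feasibility.

Order the variables of a chain as $y_k,z_k,p_k,y_{k+1},\dots$. Each inequality in (10) between two variables bounds an earlier one by a later one. In an idle chain with target $0$, the first variable equal to $1$ could be lowered. So all its variables are $0$.

In an idle chain with target $1$, the last variable equal to $0$ could be raised. This creates no conflict, because $T(B)$ is conflict-free and the chains outside $T(B)$ are entirely $0$. So all its variables are $1$. Thus $A_{1-\phi}=T(B)$.

Now consider the first cell of an active chain, whose target is $0$. If $y=1$, then $p=1$ by (10). If $y=0$, then $z=0$, since otherwise lowering $z$ would preserve feasibility and gain at least $4$. If in addition $p=1$, then $r=0$ by (9), and lowering $p$ would also preserve feasibility and gain at least $4$. So $p=y$ in all cases. By Step 5, $B=A_\phi$.

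**Step 8: The selector.** Flipping $\phi$ lowers the hub term by $R\,[w(T(A_\phi))-w(A_\phi)]$. It changes the term of logic block $1$ by at most $68U_1<R-1$. The weights are integers, so stability gives $w(T(A_\phi))\le w(A_\phi)$. By (7), the cut $S(A_\phi)$ is locally optimal. ∎

The reduction reads only the signs of the loads, and it applies to exact equilibria as well. On these instances it is therefore PLS-hard even to say which EVs charge and which discharge in some equilibrium.

**Remark 2.** The accuracy in Theorem 1 is exponentially small, and this is unavoidable. Updates that each gain at least $\varepsilon/2$ stop within $2(\max\Phi-\min\Phi)/\varepsilon$ steps. The theorem shows that the dependence on $1/\varepsilon$ cannot be improved to a polynomial in $\log(1/\varepsilon)$ by any algorithm, centralized or distributed, unless all of PLS is solvable in polynomial time. It makes no claim about the hardness of approximating the social optimum.

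## 5 Identical Electric Vehicles

Theorem 1 uses many battery types. With identical EVs and no stations, the game is a symmetric network congestion game and can be solved by a minimum-cost flow [4]. The next theorem shows that the requirement to stop at one station already makes it hard.

**Theorem 2.** *Fix any rational battery type $(\underline b,b,\bar b)$. On acyclic networks, EV-NASH is PLS-complete even if all EVs have this type, all stations have $\sigma_j=1$ and $g_j=0$, and $\varepsilon=1$. Moreover, there are such games and initial profiles from which every sequence of strictly improving best responses needs exponentially many steps in $n$ to reach an NE.*

*Proof.* Take a graph on the vertices $1,\dots,n$ with weights $w_{ki}$, equal to $0$ on non-edges, and total weight $W$. We use $n$ EVs and put

$$D_1=4n\bar b^2+n+2,\qquad D_2=(nW+1)D_1,\qquad D_3=(n+1)D_2 .$$

There are $n$ entry roads leaving $s$, and entry $i$ has latency $D_2x+(n-i)D_3$. There are $n$ exit roads entering $t$, and exit $k$ has the constant latency $kD_3$. For each side $c\in\{0,1\}$ and all $1\le k\le i\le n$ there is a grid road $(k,i)_c$. It has latency $D_1w_{ki}x$ if $k<i$ and zero latency if $k=i$. Each diagonal road $(i,i)_c$ carries one station, and there are no other stations.

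Connectors of zero latency lead from entry $i$ to $(1,i)_c$, from $(k,i)_c$ to $(k+1,i)_c$ and $(k,i+1)_c$ when these exist, and from $(k,n)_c$ to exit $k$. The network is acyclic.

Both grid coordinates are nondecreasing along a path. So a path with entry $i$, station $(j,j)_c$ and exit $k$ satisfies $i\le j\le k$. Its constant latencies add up to $(n+k-i)D_3$. If $i=k$, the path is the *lane*

$$(1,i)_c,\ \dots,\ (i,i)_c,\ \dots,\ (i,n)_c .$$

When an EV changes its route and station but keeps its load, its queue and energy costs change by at most $n+4n\bar b^2$. Together with its grid latencies, they change by at most $D_2-2$. This has two consequences in every profile:

- **(a)** Replacing a path that is not a lane by a lane gains at least $D_3-nD_2-(D_2-2)=2$.
- **(b)** Replacing a lane whose entry is shared by a lane whose entry no other EV uses gains at least $D_2-(D_2-2)=2$.

In a $1$-NE, each entry $i$ is therefore used by exactly one EV, which follows a lane on some side $c_i$. For $k<i$, the lanes of $k$ and $i$ share a road only if $c_k=c_i$, and that road is $(k,i)_{c_i}$. The EV at entry $i$ is alone at its station, and its grid latency is

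$$D_1\sum_{k\ne i}w_{ki}\big(1+\mathbf 1\{c_k=c_i\}\big).$$

By changing sides it gains $D_1$ times the resulting increase of the cut $(c_1,\dots,c_n)$. Since $D_1>1$, this cut is locally optimal. With Lemma 1, this proves PLS-completeness.

For the last claim, start with one EV on a lane of each entry. Give each the load $l^\circ$ that minimizes $l^2-\ln(b+l)$ over the feasible loads. By (a) and (b), a best response is a lane with the same entry, and so its load is again $l^\circ$. Strictly improving best responses thus correspond exactly to vertex moves that increase the cut. There are weighted graphs and initial cuts from which every sequence of such moves needs exponentially many steps to reach a local optimum [13]. ∎

Imposing both restrictions together removes the hardness.

**Theorem 3.** *For every fixed $k$, EV-NASH can be solved in polynomial time on parallel roads with at most $k$ battery types and any number of stations per road.*

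*Proof.* See Appendix A.2. ∎

## 6 Conclusions

We have shown that equilibria of the EV routing game, computed to an accuracy given in binary, are as hard to find as local optima of any problem in PLS. This holds under the affine latencies and quadratic pricing for which [1] bounds the price of anarchy, and with a single origin and destination. Arbitrary batteries make the problem hard on parallel roads with at most two stations each. An arbitrary acyclic network makes it hard for identical EVs. With parallel roads and a fixed number of battery types, it is solvable in polynomial time.

**Discussion and Future Directions:** Three questions remain open.

- The second station on a road is used only to hold a guest. We do not know the complexity of parallel roads with one station each.
- The unconditional lower bound on best responses in Theorem 2 uses a grid. We have not proved such a bound, for every order of updates, on parallel roads.
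- The instances of Theorem 1 depend on finely tuned batteries. It would be useful to know how quickly best responses converge when battery levels are randomly perturbed.

## A Appendix

### A.1 Proof of Lemma 1

For a fixed path and station, $C_i$ is convex in $l_i$. Its derivative is $2(L_{q_i}-g_{q_i})-1/(b_i+l_i)$, whose absolute value is at most

$$\Lambda=2n\max_i\bar b_i+2\max_j|g_j|+\max_i1/\underline b_i .$$

Restrict each load to a uniform grid of mesh at most $\varepsilon/(4\Lambda)$ that contains both endpoints of its range.

Fix a profile, an EV $i$ and a station $j$. Since the network is acyclic, a cheapest path for $i$ through $j$ is found by two shortest-path computations. Binary search on the sign of the derivative finds a grid load within one mesh of the optimal load at $j$. Let the resulting deviations, over all $i$ and $j$, be the neighbors of the profile. For each EV, one of them costs at most $\varepsilon/4$ more than a best response.

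As the objective, use a fixed polynomial-time approximation $\tilde\Phi$ of (2) by integer multiples of $\varepsilon/8$, with error at most $\varepsilon/4$. If some EV can gain more than $\varepsilon$, then some neighbor lowers $\Phi$ by more than $3\varepsilon/4$, and hence lowers $\tilde\Phi$. Every local minimum of $\tilde\Phi$ is therefore an $\varepsilon$-NE. ∎

### A.2 Proof of Theorem 3

A profile whose potential is within $\varepsilon$ of the minimum is an $\varepsilon$-NE, so it suffices to find such a profile.

Fix a station $j$ and a vector $\mathbf n\in\{0,\dots,n\}^k$ giving the number of EVs of each type there. Let $V_j(\mathbf n)$ be the minimum, over their loads, of the terms of (2) that belong to this station and these EVs. By convexity, EVs of one type may be given equal loads. So $V_j(\mathbf n)$ is the minimum of a convex function of at most $k$ variables over a box. That function has a Lipschitz constant of polynomial bit length and can be evaluated to any accuracy in polynomial time. The ellipsoid method [14] therefore gives, in polynomial time, feasible rational loads and a rational estimate $\tilde V_j(\mathbf n)$. We choose its accuracy so that both $V_j(\mathbf n)$ and the value at these loads lie within $\varepsilon/(2m)$ of the estimate.

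It remains to distribute the EVs so as to minimize the sum of the estimates and the road terms of (2). For each road, dynamic programming over its stations finds the best distribution of every count vector $\mathbf n$. Add the road term $\sum_{x=1}^{|\mathbf n|}c_e(x)$, which depends only on the total count $|\mathbf n|$. A second dynamic program, over the roads, distributes the whole fleet. Each stage takes $O((n+1)^{2k})$ arithmetic operations.

The potential of the resulting profile exceeds its estimated value by at most $\varepsilon/2$. That estimated value exceeds $\min\Phi$ by at most $\varepsilon/2$. The profile is therefore an $\varepsilon$-NE. ∎
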